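# HOW MANY SUBMODELS ARE RSS-EXTREME? A CUBE ROOT LAW FOR BACKWARDS DELETION IN MARKOV DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A selection procedure applied to $M$ predictors gives a sequence of $M+1$ submodels. Breiman proposed keeping only the rss-extreme ones, which minimize the residual sum of squares plus $\alpha\sigma^2$ times the dimension for some $\alpha$ in a fixed interval. With backwards deletion he found that about 5 out of 41 survived. We ask how this number grows with $M$, and why it is small.

We assume normal errors, bounded coefficients, and a well-conditioned design whose inverse Gram matrix is tridiagonal, with a fixed fraction of neighboring correlations bounded away from zero. This includes the Gram matrix $\rho^{|i-j|}$, $0<|\rho|<1$. For backwards deletion the expected number of rss-extreme submodels has exact order $M^{1/3}$. For best subsets on the same data it has order $M$.

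The thinning has a cost. Averaged over $\alpha$, the dimension that minimizes the penalized criterion along the deletion sequence has mean absolute deviation of exact order $M^{2/3}$. For best subsets, and for the F-to-delete rule with known variance, the order is at most $M^{1/2}$. Within the same class of designs, the restriction can also multiply the best attainable model error by any prescribed constant.

Key Words: variable selection, backwards deletion, convex envelope, cube root asymptotics.

## 1. INTRODUCTION

Section 5 of Breiman [1992] gives a device for shortening a sequence of submodels. Plot the residual sum of squares against dimension, and keep the vertices of the lower convex envelope whose slopes lie in a given range. These are the submodels that a criterion of the $C_p$ type can choose as its penalty varies. In Breiman's simulation few submodels survived, and the little bootstrap selected better from these few than from the whole sequence.

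It is not obvious why there should be few. In an orthogonal design every submodel is a vertex. The simulation differed from that case in two ways: the predictors were correlated, and the sequence came from a greedy search. We show that neither feature is enough alone, and that together they give a cube root law.

### 1.1 Notation and a precise statement of the question

Let $y=X\beta^*+\varepsilon$, with $X$ a fixed $N\times M$ matrix of full rank and $\{\varepsilon_n\}$ i.i.d. $N(0,\sigma^2)$. A procedure gives submodels $\zeta_0,\dots,\zeta_M$, $|\zeta_J|=J$, with residual sums of squares $\mathrm{RSS}(J)$. Best subsets minimizes RSS for each $J$. Backwards deletion starts from the full model and repeatedly removes the variable that raises RSS least.

**Definition 1.1.** *The submodel $\zeta_J$ is rss-extreme at $\alpha$ if $J$ minimizes $\mathrm{RSS}(J)+\alpha\sigma^2J$. The largest minimizer is denoted by $J(\alpha)$.*

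Fix $0<\alpha_1<\alpha_2$. Breiman's values are 2 and 10. Let $K$ be the number of submodels that are rss-extreme at some $\alpha\in[\alpha_1,\alpha_2]$, and let

$$V=\int_{\alpha_1}^{\alpha_2}E\,|J(\alpha)-EJ(\alpha)|\,d\alpha .$$

We want the orders of $EK$ and $V$. Put $\Sigma=(X^tX)^{-1}$, fix $0<\kappa\le 1/2$, and consider the conditions

- **(C1)** $\Sigma$ is tridiagonal, with eigenvalues in $[\kappa,1/\kappa]$;
- **(C2)** $|\beta^*_m|\le\sigma/\kappa$ for all $m$;
- **(C3)** $|\Sigma_{m,m+1}|\ge\kappa$ for at least $\kappa M$ values of $m$.

We call a design satisfying (C1) a Markov design. Rescaling the columns does not change the submodels, so the conditions need only hold after rescaling. For $0<|\rho|<1$ and small $\kappa$, the matrix $X^tX=(\rho^{|i-j|})$ satisfies (C1) and (C3). With $\rho=.7$ it is the covariance from which Breiman sampled his design.

From now on $\sigma=1$. The letters $c,C$ denote positive constants depending only on $\kappa,\alpha_1,\alpha_2$, and $M$ is assumed larger than such a constant.

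Let $z\sim N(\beta^*,\Sigma)$ be the full model OLS coefficients. Deleting a set $D$ of variables raises RSS by

$$z_D^t\,\Sigma_{DD}^{-1}z_D, \tag{1.2}$$

and leaves the coefficients and inverse Gram matrix

$$b^D=z-\Sigma_{\cdot D}\Sigma_{DD}^{-1}z_D,\qquad \Sigma^D=\Sigma-\Sigma_{\cdot D}\Sigma_{DD}^{-1}\Sigma_{D\cdot}.$$

On the complement of $D$, the eigenvalues of $\Sigma^D$ lie in $[\kappa,1/\kappa]$. Deleting one more variable $m$ has *cost* $t^2$, where $t=b^D_m/(\Sigma^D_{mm})^{1/2}$.

Under (C1), expression (1.2) is a sum over the maximal intervals of $D$. So $t$ depends only on $z_I$, where $I$ is the maximal interval of $D\cup\{m\}$ containing $m$. We call the pair $(m,I)$ a *test*. Its t-value equals $(e,y)$ for a unit vector $e$, and the tests in any one order of deletion have orthogonal vectors. Ties, and collinear triples in the RSS plot, have probability zero and are ignored.

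### 1.2 Earlier work

The convex envelope of a random walk with $M$ exchangeable continuous increments has about $\log M$ vertices (Sparre Andersen [1954]). With independent errors about an increasing trend the order becomes $M^{1/3}$. Meyer and Woodroofe [2000] bound the number of level sets in isotonic regression by means of Stein's identity, and Groeneboom [2011] counts the vertices in the Brownian limit. Our Section 5.3 adapts the device of Meyer and Woodroofe. Section 5.2 uses the peeling argument of Kim and Pollard [1990], with a bound that needs no curvature, in the spirit of Zhang [2002].

Those results do not apply directly to a deletion sequence. Its order is chosen by the data and its increments are dependent. Its mean curve need not be convex.

In regression, the penalized path has been studied as an object of computation (Soussen et al. [2015]) and through its degrees of freedom (Tibshirani [2015], Mikkelsen and Hansen [2018]). We know of no earlier result on the number of its vertices along a stepwise sequence.

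### 1.3 Organization and results

Section 2 treats the cases in which $K$ has order $M$, and shows the mechanism that changes this. Section 3 states the cube root law. Section 4 breaks the deletion sequence into local pieces, and Section 5 proves the law. Section 6 looks at the loss in model error. Three lemmas are proved in the technical appendix.

## 2. NEITHER GREED NOR CORRELATION IS ENOUGH

### 2.1 Walls and segments

Given a constant threshold $H$, call variable $m$ a *wall* if $|z_m|>H$. A *segment* is a maximal interval containing no wall. Write $I^+$ for an interval $I$ together with its two neighbors.

By (C1) we can write

$$z=z'+(\kappa/2)^{1/2}g, \tag{2.1}$$

where $g$ is standard normal and independent of $z'\sim N(\beta^*,\Sigma-\frac\kappa2\mathrm{Id})$. Conditioning on $z'$ gives

$$P\big(\max_{m\in I}|z_m|\le H\big)\le e^{-c|I|}. \tag{2.2}$$

Divide the intervals of length $d$ into $d+3$ *classes*, according to the left endpoint modulo $d+3$. Within a class the vectors $z_{I^+}$ are independent.

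Suppose that $Y_I$ is a function of $z_{I^+}$, that it vanishes unless $I$ is a segment, and that $|Y_I|\le C|I|$. Adding standard deviations over the classes gives

$$\mathrm{sd}\Big(\sum_I Y_I\Big)\le C\sum_d d(d+3)\,(Me^{-cd})^{1/2}\le CM^{1/2}. \tag{2.3}$$

### 2.2 Best subsets

**Proposition 2.4.** *Assume (C1) and (C2). For best subsets, $EK\ge cM$, and $\mathrm{Var}\,J(\alpha)\le CM$ for each $\alpha\in[\alpha_1,\alpha_2]$.*

Proof. The deleted set at $\alpha$ minimizes (1.2) minus $\alpha|D|$. Restoring a variable $j\in D$ lowers RSS by

$$(\Sigma_{DD}^{-1}z_D)_j^2\big/(\Sigma_{DD}^{-1})_{jj},$$

and this can be at most $\alpha$. So the entries of $\Sigma_{DD}^{-1}z_D$ are at most $(\alpha_2/\kappa)^{1/2}$ in absolute value. Multiplying by $\Sigma_{DD}$ gives $|z_j|\le H=3\kappa^{-1}(\alpha_2/\kappa)^{1/2}$ for $j\in D$.

With this threshold no wall is deleted, and the minimization splits over the segments. The variance bound follows from (2.3).

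For each interior $m$, with probability at least $c$ both neighbors are walls and $\alpha_1<z_m^2/\Sigma_{mm}<\alpha_2$. Then $m$ leaves the selected submodel exactly when $\alpha$ passes $z_m^2/\Sigma_{mm}$. These values are distinct, so $EK\ge cM$. ∎

In an orthogonal design backwards deletion coincides with best subsets, so the proposition covers that case too.

### 2.3 A correlated pair

Suppose variables $m-1$ and $m+2$ stay in the model. Let $\varrho$ be the correlation of $z_m$ and $z_{m+1}$. Let $s=z_m/\Sigma_{mm}^{1/2}$, and let $s'$ be the t-value of $m+1$ once $m$ is gone. While $m$ is present, the t-value of $m+1$ is $\varrho s+(1-\varrho^2)^{1/2}s'$. Suppose

$$s>0,\qquad \varrho s'>0,\qquad (1-|\varrho|)s^2\le s'^2<s^2. \tag{2.5}$$

Then that t-value has absolute value at least

$$s\big[|\varrho|+(1-|\varrho|)(1+|\varrho|)^{1/2}\big]>s .$$

So backwards deletion removes $m$ first, at cost $s^2$, and then removes $m+1$ at the smaller cost $s'^2$.

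The RSS plot is not convex at this point. Moreover, $s'$ can vary over an interval without changing the order of deletion. Such pairs put independent noise into the increments of the plot.

## 3. THE CUBE ROOT LAW

**Theorem 3.1.** *Assume (C1)–(C3). For backwards deletion and all large $M$,*

$$cM^{1/3}\le EK\le CM^{1/3},\qquad cM^{2/3}\le V\le CM^{2/3}.$$

*Also, $P(K\le\eta M^{1/3})\le C\eta+C/M$ for all $\eta>0$.*

*If deletion is instead stopped when the next cost would exceed a fixed cutoff $F\le\alpha_2$, the resulting dimension has variance at most $CM$.*

Thus $K/M^{1/3}$ is bounded away from zero and infinity in probability. Neither the design nor the coefficients need be stationary.

Breiman used the range $2\hat\sigma^2$ to $10\hat\sigma^2$, with $\hat\sigma^2$ estimated from the full model. If $N-M$ exceeds a large multiple of $\log M$, then $\hat\sigma^2\in[1/2,2]$ with probability at least $1-1/M$. His range then contains $[4,5]$ and is contained in $[1,20]$. So the bounds on $EK$ hold for it as well.

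## 4. THE STRUCTURE OF THE DELETION SEQUENCE

### 4.1 Levels

Let $t_k$ be the t-value at the $k$th deletion, and $S_k=t_1^2+\dots+t_k^2$. Then $k(\alpha)=M-J(\alpha)$ minimizes $S_k-\alpha k$.

The *level* of step $k$ is $\ell_k=\max_{i\le k}|t_i|$. The step is a *record* if $|t_k|=\ell_k$. Let $n(\tau)$ be the number of steps of level at most $\tau$, and $R(\tau)=S_{n(\tau)}$. Their expectations are $\bar n(\tau)$ and $\bar R(\tau)$. The stopping rule of Theorem 3.1 deletes $n(F^{1/2})$ variables.

Put $\tau_0=\alpha_1^{1/2}/4$, $T_0=\alpha_2^{1/2}/\kappa$ and $T=T_0+1$. For $\alpha\in[\alpha_1,\alpha_2]$, every minimizer $k$ satisfies

$$n(2\tau_0)\le k\le n(T_0). \tag{4.1}$$

The left inequality holds because the steps up to $n(2\tau_0)$ each cost less than $\alpha$. For the right one, after $n(T_0)$ steps every remaining coefficient has square greater than $\kappa T_0^2$. Deleting any $j\ge1$ more variables then costs more than $\kappa^2T_0^2j=\alpha_2j$.

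### 4.2 Splitting the sequence

**Lemma 4.2.** *There is a constant $B$ such that, for every $\tau$, no variable with $|z_j|>B\tau$ is deleted at level $\tau$ or below.*

Proof. We use the decay of inverses of band matrices (Demko, Moss and Smith [1984]). In the series

$$\Sigma_{DD}^{-1}=\kappa\sum_{q\ge0}(\mathrm{Id}-\kappa\Sigma_{DD})^q,$$

the $q$th power has norm at most $(1-\kappa^2)^q$, and its $(i,j)$ entry vanishes when $q<|i-j|$. Hence $|\Sigma^D_{jm}|\le C(1-\kappa^2)^{|j-m|}$ for all $D$.

Deleting $m$ changes coefficient $j$ by $-t\,\Sigma^D_{jm}/(\Sigma^D_{mm})^{1/2}$. Each $m$ is deleted at most once, so up to level $\tau$ the total change is at most $B\tau$. A deleted variable has coefficient zero, which proves the lemma. ∎

**Lemma 4.3.** *Set aside any collection of variables with $|z_j|>B\tau$. Divide the rest into groups, so that variables in different groups are never adjacent. Run backwards deletion separately in each group, keeping all variables outside it.*

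*Then the steps of level at most $\tau$ in the full sequence are exactly the steps of level at most $\tau$ in the separate sequences, with the same t-values and levels. Those of equal level belong to one group.*

Proof. By Lemma 4.2 the variables set aside are not deleted during these steps. By (1.2), deletions in one group do not affect t-values in another. So the full sequence merges the separate ones, always taking the available step with smallest $|t|$. At step $n(\tau)$, the next step in every group has $|t|>\tau$.

Let step $k$ belong to group $G$, and suppose the record defining $\ell_k$ came from another group. When that record was taken, the next step of $G$ had $|t|>\ell_k$. That step is taken at or before step $k$, which is a contradiction. So the record comes from $G$, and the two levels agree. ∎

From here on, walls and segments refer to the threshold $H=BT$. Let $\Lambda$ be the length of the longest segment. By (2.2), $E\Lambda^2\le C\log^2M$. By Lemma 4.3, at most $\Lambda$ steps share any level up to $T$.

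Lemma 4.3 and (2.3) also give

$$\mathrm{Var}\,n(\tau)\le CM,\qquad \tau\le T. \tag{4.4}$$

This is the last assertion of Theorem 3.1.

### 4.3 Free steps

By (C3), choose at least $cM$ *sites* $m\in[2,M-2]$, at least 5 apart, with $|\Sigma_{m,m+1}|\ge\kappa$. At each site $|\varrho|\ge\kappa^2$. In the notation of (2.1) and Section 2.3, call a site *active* if

- $m-1$ and $m+2$ are walls, and $|z'_{m+1}|\le1$;
- $\tau_0\le s\le T$ and $\varrho s'>0$;
- $(1-\kappa^2)s^2\le s'^2\le(1-\kappa^2/2)s^2$.

By (2.5) and Lemma 4.3, an active site supplies two consecutive steps of level $s$. Call the second a *free step*. Call it *central* if its cost $s'^2$ lies in the middle half of the range just given.

The vector $(z_{m-1},z_m,z_{m+1},z_{m+2},z'_{m+1})$ is normal, with bounded mean and with covariance eigenvalues between $c$ and $C$. These vectors are independent across sites. So for any interval $Q\subset[\tau_0,T]$, each site independently satisfies

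$$P(\text{the site gives a central free step with level in }Q)\ge c|Q|. \tag{4.5}$$

**Lemma 4.6.** *On $[\tau_0,T]$, the first two derivatives of $\bar n$ and $\bar R$ exist and are at most $CM$ in absolute value, and $\bar n'\ge cM$. Over any interval $Q\subset[\tau_0,T]$, the oscillations of $n-\bar n$ and $R-\bar R$ have fourth moments at most $C(1+M|Q|)^2$.*

Put $L=\lceil\log^2M\rceil$. Divide $[\tau_0,T]$ into *cells* of width between $L^4/M$ and $2L^4/M$.

**Lemma 4.7.** *There is an event $\Omega$ of probability at least $1-C/M$ on which $\Lambda<L$ and the following holds. Each cell contains the levels of at most $C_0L^4$ steps, and at least $cL^4$ of these are central free steps.*

Proofs. See the technical appendix.

## 5. COUNTING THE VERTICES

### 5.1 There are enough of them

Let $h=M^{-1/3}$, and cover $[2\tau_0,T_0]$ by the grid $\theta_i=2\tau_0+ih$. Put $\gamma_i=\bar R'(\theta_i)/\bar n'(\theta_i)$, which is bounded. Let $O_i$ be the oscillation of $S_k-\gamma_ik$ over $n(\theta_{i-1})\le k\le n(\theta_{i+2})$.

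Every such $k$ is within $\Lambda$ of $n(\tau)$ for some $\tau\in[\theta_{i-1},\theta_{i+2}]$. On this interval $\bar R-\gamma_i\bar n$ oscillates by at most $CMh^2$, since its derivative vanishes at $\theta_i$. So Lemma 4.6 gives

$$EO_i^2\le C(M^2h^4+Mh+\log^2M)\le CM^{2/3}.$$

By (4.1), each of the $K$ vertices $k$ can be assigned an index $i$ with $n(\theta_i)\le k\le n(\theta_{i+1})$. If $k$ is a minimizer at $\alpha$, comparison with $n(\theta_{i+2})$ and $n(\theta_{i-1})$ gives

$$(\alpha-\gamma_i)\big(n(\theta_{i+2})-k\big)\le O_i,\qquad(\gamma_i-\alpha)\big(k-n(\theta_{i-1})\big)\le O_i .$$

On $\Omega$ both step counts are at least $cMh$. Hence $|\alpha-\gamma_i|\le CO_i/(Mh)$.

So $[\alpha_1,\alpha_2]$ is covered by at most $K$ intervals of this form. By Cauchy–Schwarz, on $\Omega$,

$$(\alpha_2-\alpha_1)^2\le CK\sum_i\frac{O_i^2}{(Mh)^2}.$$

The sum has at most $C/h$ terms, so its expectation is at most $CM^{-1/3}$. Markov's inequality gives

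$$P(K\le\eta M^{1/3})\le C\eta+C/M,\qquad\text{and hence}\qquad EK\ge cM^{1/3}. \tag{5.1}$$

### 5.2 How far can the selected dimension move?

Keep $h=M^{-1/3}$. For real $\alpha$, let $\tau_\alpha$ be the smallest minimizer of $x_\alpha=\bar R-\alpha\bar n$ on $[\tau_0,T]$. Put $\nu(\alpha)=\bar n(\tau_\alpha)$. This function is nondecreasing, with values in $[0,M]$.

Fix $\alpha\in[\alpha_1,\alpha_2]$ and let $\hat\tau=\max(\ell_{k(\alpha)},\tau_0)$, where $\ell_0=0$. By (4.1), $\hat\tau\le T_0$ and $0\le n(\hat\tau)-k(\alpha)\le\Lambda$. Let $\Delta(\tau)$ be the sum of the absolute increments of $n-\bar n$ and $R-\bar R$ between $\tau_\alpha$ and $\tau$. Since $k(\alpha)$ does at least as well as $n(\tau_\alpha)$,

$$x_\alpha(\hat\tau)-x_\alpha(\tau_\alpha)\le C\Lambda+C_1\Delta(\hat\tau).$$

In the other direction, the definitions of $\tau_\alpha$ and $\tau_{\alpha+h}$ give

$$x_\alpha(\hat\tau)-x_\alpha(\tau_\alpha)\ge x_\alpha(\hat\tau)-x_\alpha(\tau_{\alpha+h})\ge h\big(\bar n(\hat\tau)-\nu(\alpha+h)\big).$$

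The same difference is likewise at least $h(\nu(\alpha-h)-\bar n(\hat\tau))$. Define

$$Y=\sup_\tau\Big[C_1\Delta(\tau)-\frac h2|\bar n(\tau)-\nu(\alpha)|\Big].$$

Combining the inequalities gives

$$|\bar n(\hat\tau)-\nu(\alpha)|\le2\big(\nu(\alpha+h)-\nu(\alpha-h)\big)+2(C\Lambda+Y)/h. \tag{5.2}$$

To bound $EY$, consider the range $|\bar n(\tau)-\nu(\alpha)|\le2^qh^{-2}$. By Lemma 4.6, the supremum of $\Delta$ there has fourth moment at most $C4^qh^{-4}$. The range $q=0$ contributes at most $C/h$ to $EY$. On the shell added at stage $q\ge1$, use $(x-a)_+\le x^4/a^3$ with $a=2^{q-2}/h$. That shell contributes at most $C2^{-q}/h$. So $EY\le C/h$.

Next, $E|k(\alpha)-\bar n(\hat\tau)|\le CM^{1/2}$, by (4.4) and Lemma 4.6. Also, the integral of $\nu(\alpha+h)-\nu(\alpha-h)$ is at most $2hM$. Since $E|k-Ek|\le2E|k-\nu|$, integrating (5.2) gives

$$V\le C(hM+h^{-2}+h^{-1}\log M+M^{1/2})\le CM^{2/3}. \tag{5.3}$$

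### 5.3 Long edges

An *edge* is a side of the lower convex envelope of $\{(k,S_k)\}$ with slope in $(\alpha_1,\alpha_2)$. There are $K-1$ edges. Each is a run of consecutive steps, and its slope is their average cost.

Call an edge *long* if it has at least $4C_0L^4$ steps, and *short* otherwise. Let $K_1$ be the number of long edges.

On $\Omega$, a long edge with $d$ steps contains all the steps of at least $d/(2C_0L^4)$ cells. So it contains at least $cd$ central free steps. Put $a_i=1/d$ if step $i$ lies on an edge with $d$ steps, and $a_i=0$ if it lies on no edge. Then on $\Omega$,

$$cK_1\le\sum_{i\text{ central free}}a_i. \tag{5.4}$$

Let $\mathcal G$ be generated by $z'$, the set of active sites, and all coordinates of $g$ except $g_{m+1}$ for $m$ active. By Lemma 4.3, $\mathcal G$ fixes $n(T)$, the positions of the free steps, and the costs of all other steps up to $n(T)$.

Given $\mathcal G$, the costs $v_i$ of the free steps are independent. Each is the square of a truncated normal variable, and has a density $p_i$ between $c$ and $C$ on its range. Put $\xi_i=v_i-E(v_i\mid\mathcal G)$. For Lipschitz $f$, integration by parts gives

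$$E(\xi_if(v_i)\mid\mathcal G)=E(w_i(v_i)f'(v_i)\mid\mathcal G),\qquad w_i(x)=\frac{E(\xi_i\,1\{v_i>x\}\mid\mathcal G)}{p_i(x)} .$$

Here $w_i\ge0$, and $w_i\ge c$ on the middle half of the range.

Apply this identity, holding the other free costs fixed, to

$$f_i=\alpha_1+\int_{\alpha_1}^{\alpha_2}1\{k(\alpha)<i\}\,d\alpha .$$

This is the slope of the envelope at step $i$, truncated to $[\alpha_1,\alpha_2]$. By (4.1) it can be computed from the first $n(T)$ costs. It is continuous and piecewise linear in $v_i$, with derivative $a_i$.

Let $W(k)$ be the sum of $\xi_i$ over the free steps $i\le k$. Then $EW(k)=0$ for nonrandom $k$, so (5.4) gives

$$cE(K_1;\Omega)\le E\sum_{i\text{ free}}\xi_if_i=\int_{\alpha_1}^{\alpha_2}E\big[W(Ek(\alpha))-W(k(\alpha))\big]d\alpha .$$

Given $\mathcal G$, the $\xi_i$ are independent, centered, and bounded by $T^2$. Take any $0<b\le1$, and add up these variables, with either sign, in either direction from $Ek(\alpha)$. By the exponential maximal inequality, the probability that for some $j$ the $j$th partial sum exceeds $bj+x$ is at most $e^{-2bx/T^4}$. So the integrand is at most $bE|k(\alpha)-Ek(\alpha)|+C/b$. Therefore

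$$E(K_1;\Omega)\le C(bV+1/b),\qquad0<b\le1. \tag{5.5}$$

### 5.4 Short edges

**Lemma 5.6.** *Except on an event of probability at most $C/M$, there are no 20 consecutive short edges whose slopes differ by at most $M^{-1/4}$.*

Proof. See the technical appendix.

Divide the edges into consecutive groups of 20. Outside the exceptional event, each complete group either contains a long edge or covers a range of slopes longer than $M^{-1/4}$. So $K\le C(K_1+M^{1/4})$ there. Since always $K\le M+1$, (5.5) gives

$$EK\le C(bV+1/b+M^{1/4}),\qquad 0<b\le 1. \tag{5.7}$$

With $b=M^{-1/3}$, (5.7) and (5.3) give $EK\le CM^{1/3}$. With $b=AM^{-1/3}$ for a large constant $A$, (5.7) and (5.1) give $V\ge cM^{2/3}$. This completes the proof of Theorem 3.1. ∎

## 6. HOW MUCH CAN THE RESTRICTION COST?

Let $\hat\mu(\zeta)$ be the OLS fit on $\zeta$, and let $\mathrm{ME}(\zeta)=\|\hat\mu(\zeta)-X\beta^*\|^2$ be its model error. Breiman asked what is lost by discarding the submodels that are not rss-extreme, and found no loss in his simulation. The pairs of Section 2.3 show that there can be a large one.

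**Proposition 6.1.** *For every $A$ there are $\kappa>0$, and designs and coefficients satisfying (C1)–(C3), with the following property. With probability tending to one as $M\to\infty$, every submodel of the deletion sequence that is rss-extreme at any $\alpha\ge0$ has model error at least $A\min_J\mathrm{ME}(\zeta_J)$.*

Proof. Fix a large $a$. Let $Z$ be standard normal and $p=\lfloor M\,P(|Z|>.9a)/10\rfloor$. Take $\Sigma$ block diagonal with unit diagonal. It has $p$ pairs with correlation $.99$ and coefficients $(a,a)$. The remaining variables are singles with coefficient zero. The counts and sums below obey the stated bounds with probability tending to one, by the law of large numbers.

Model error adds over the blocks. A retained single contributes $z_m^2$, and an intact pair contributes a $\chi^2_2$ variable. A fully deleted pair contributes $2a^2/1.99>a^2$. No pair contributes more than the sum of these last two quantities.

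At level $.95a$, the fraction of pairs that have been touched is exponentially small in $a^2$. Also, $E(Z^2;|Z|>.95a)$ is negligible compared with $p/M$. So the submodel at that level has model error at most $3p$.

Singles leave in order of $|z_m|$. So a submodel that retains at least $.01p$ singles, or has fully deleted at least $.01p$ pairs, has model error at least $.008a^2p$. It remains to show that a submodel doing neither is not rss-extreme. Suppose it occurs at step $k$.

The steps from $n(.9a)$ to $k$ consist of at least $9.9p$ singles, each costing more than $.81a^2$, and at most $2p$ other steps. Their average cost exceeds $.67a^2$.

The steps after $k$ have total cost at most $1.03a^2p$. Indeed, all the pairs together cost at most $1.01a^2p$, and the remaining singles at most $.02a^2p$. For all but $.01p$ pairs, the second deletion is cheaper than the first and follows it at once. So at least $1.95p$ steps remain, and their average cost is below $.53a^2$.

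Thus $(k,S_k)$ lies strictly above a chord of the plot, and the submodel is not rss-extreme. Choose $a$ so that $.008a^2\ge3A$. ∎

## 7. CONCLUSIONS

In correlated Markov designs, rss-extreme submodels are scarce because greedy deletion makes the RSS plot rough. Only order $M^{1/3}$ of them remain in a fixed range of penalties, while best subsets keeps order $M$.

The same roughness affects the usual practice of running a stepwise search to the end and then minimizing a penalized RSS. On average over the penalty, the resulting dimension is more variable, by a factor of order at least $M^{1/6}$, than the dimension given by a simple stopping rule on the same sequence.

Some questions remain open. We have not identified the limiting constant, and the bounds on $V$ do not single out $\alpha=2$. The proof also needs an exactly tridiagonal $\Sigma$, so it does not cover a design sampled at random with $N$ comparable to $M$.

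## Technical Appendix

### Proof of Lemma 4.6

As in Breiman's proof for the little bootstrap, the tool is scale invariance. Dividing $z$ by $\tau$ divides every t-value by $\tau$ and leaves the order of deletion unchanged.

Let $I$ have length $d$, and let $f_\tau$ be the density of $z_I/\tau$. Then

$$\partial_\tau\log f_\tau(x)=\frac d\tau-x^t\Sigma_{II}^{-1}(\tau x-\beta^*_I),\qquad\partial_\tau^2\log f_\tau(x)=-\frac d{\tau^2}-x^t\Sigma_{II}^{-1}x .$$

By (C1) and (C2), both are bounded by $C(d+\|x\|^2)$ for $\tau\in[\tau_0,T]$. So for bounded $\phi$, Cauchy–Schwarz gives

$$\big|\partial_\tau^qE\phi(z_I/\tau)\big|\le Cd^q\big(E\phi(z_I/\tau)^2\big)^{1/2},\qquad q=1,2. \tag{A1}$$

Apply Lemma 4.3 to the segments for the threshold $B\tau$. By scale invariance,

$$n(\tau)=\sum_I\phi_I(z_{I^+}/\tau),\qquad R(\tau)=\tau^2\sum_I\psi_I(z_{I^+}/\tau).$$

The functions $\phi_I,\psi_I$ do not depend on $\tau$ and take values in $[0,|I|]$. The terms vanish unless $\max_I|z_m|\le B\tau$. Summing (A1) over $I$ and using (2.2) gives the upper bounds on the derivatives. The bound $\bar n'\ge cM$ follows from (4.5).

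For the oscillations, return to the threshold $BT$. Let $\lambda_{Ij}$ be the level of the $j$th step in the separate sequence on $I$, and put

$$G(\tau)=P\big(\lambda_{Ij}\le\tau,\ \max_I|z_m|\le(BT/\tau_0)\lambda_{Ij}\big).$$

This has the form $E\phi(z_I/\tau)$, and it is at most $e^{-cd}$ by (2.2). By (A1), $G'\le Ce^{-cd}$. If $I$ is a segment and $\lambda_{Ij}\ge\tau_0$, the second condition in $G$ holds. Therefore

$$P(I\text{ is a segment},\ \lambda_{Ij}\in Q)\le C|Q|e^{-cd}. \tag{A2}$$

Fix $d$, one of its $d+3$ classes, and $j\le d$. The corresponding part of $n$ or $R$ on $Q$ is a sum of independent processes. Each has at most one jump, of bounded size. By (A2), the number $X$ of jumps has mean $\mu\le CM|Q|e^{-cd}$.

Symmetrize with random signs and order the jumps by position. The inequalities of Doob and Khintchine bound the fourth moment of the centered oscillation by

$$C\,EX^2\le C(\mu+\mu^2)\le C(1+M|Q|)^2e^{-cd}.$$

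Adding the $L^4$ norms over $j$, the classes, and $d$ proves the lemma. ∎

### Proof of Lemma 4.7

By (2.2), $P(\Lambda\ge L)\le Me^{-cL}$. By (4.5) and Chernoff's bound, a given cell has at least $cL^4$ central free steps, except with probability $e^{-cL^4}$.

When $\Lambda<L$, the number of steps in a cell is a sum of at most $CL^3$ counts $X$ of the kind used above. Each is a sum of independent indicators, so $P(X\ge6EX+L)\le2^{-L}$. By (A2) their means add up to at most $CL^4$. So the total is at most $C_0L^4$, except with probability $CL^32^{-L}$. A union bound over the at most $CM$ cells finishes the proof. ∎

### Proof of Lemma 5.6

Work on $\Omega$, and put $\delta=M^{-1/4}$.

*i) Every edge contains a step that is not a record.* Record costs increase, so an edge made only of records has a single step, say $k+1$. Its slope is $\alpha=\ell_{k+1}^2$, and $k$ is a minimizer at $\alpha$.

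Follow the sequence from step $k+1$ to the end of the next cell. This takes at most $2C_0L^4$ steps, each costing at most $\alpha+CL^4/M$. One of them is free, and costs at most $\alpha-c$. For large $M$ their average cost is below $\alpha$, which contradicts the minimality of $k$.

*ii) Reduction to a fixed set of tests.* Suppose there are 20 consecutive short edges as in the lemma. They have at most $CL^4$ steps in all, so their levels lie in a union $Q$ of at most $C$ consecutive cells. For some multiple $\alpha_0$ of $\delta$, each of these edges satisfies

$$|\text{total cost}-\alpha_0\times\text{number of steps}|\le C\delta L^4. \tag{A3}$$

There are at most $CM/\delta$ choices of $(Q,\alpha_0)$. Fix one.

Choose a step that is not a record in the $p$th edge, and let $e_p$ be its test vector. Let $e'_1,\dots,e'_r$, with $r\le20$, be the vectors of the distinct records having the same levels as these steps. All $20+r$ vectors are orthonormal.

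By Lemma 4.3, each chosen step lies in the same segment as its record, and segments have length less than $L$. So for given $r$ there are at most $M^rL^C$ possible sets of tests. Fix an orthonormal set.

Write $y=y^\perp+\sum_{p\le20}s_pe_p$, with $y^\perp$ orthogonal to the $e_p$. The conditions $|(e'_q,y)|\in Q$, $q\le r$, involve only $y^\perp$. They have probability at most $(CL^4/M)^r$. The vector $s$ is independent of $y^\perp$ and has density at most one.

*iii) For fixed $y^\perp$, the set of $s$ for which $\Omega$ and this configuration occur has volume at most $\delta^{10}L^C$.* Assume the set contains a point $s^\circ$.

Moving $y$ along the vector of a test $(m,I)$ moves $z$ along the covariance of $z$ with that test's t-value. This covariance vanishes outside $I^+$. So $s$ affects only the coordinates in a union $U$ of 20 intervals, each of length at most $L+2$.

Set aside the walls outside $U$, which do not depend on $s$. Among the intervals that remain, let $A$ be the union of those meeting $U$. Since $\Omega$ holds at $s^\circ$, we have $|A|\le CL$.

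By Lemma 4.3, up to level $T$ the full sequence merges the separate sequence on $A$ with a second sequence that does not depend on $s$. The second sequence has at most $CL^4$ steps with levels in $Q$, again because $\Omega$ holds at $s^\circ$.

There are at most $CL^3$ tests within $A$, and their t-values are affine in $s$. The order of deletion on $A$ is determined by the signs of their pairwise sums and differences. These are at most $CL^6$ affine functions on $\mathbb R^{20}$, so at most $L^C$ orders can occur.

Fix an order that uses $e_1,\dots,e_{20}$. By orthogonality, the costs of its other steps do not depend on $s$. The $p$th edge consists of a run of steps from this order, together with a run of steps with levels in $Q$ from the second sequence. It contains $e_p$ and no other $e_q$.

There are at most $L^C$ ways to choose all these runs. For each choice, (A3) confines every $s_p^2$ to an interval of length $C\delta L^4$. It therefore confines $s_p$ to a set of measure at most $C\delta^{1/2}L^2$. This proves iii).

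Multiplying the bounds in ii) and iii) and summing over $r$, the probability of the configuration on $\Omega$ is at most

$$C(M/\delta)\,\delta^{10}L^C=CM^{-5/4}L^C\le C/M .$$

Adding $P(\Omega^c)$ proves the lemma. ∎
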